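# Sparse Topologies Can Square the Optimal Drop Rate of Symmetrized Load Balancing with Large Buffers and Short Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse mean field control balances load by letting each agent either keep a job or offload it to a uniformly random neighbour, based on its own queue length. In this work, we study how far such policies can be improved on regular topologies, at a constant load $\lambda<1$, as the buffer size $B$ grows. Own-queue policies cannot bring the drop rate below $\lambda^{(1/4+o(1))B^2}$. On a sufficiently large complete graph, neither can a fully informed controller with the same actions. In contrast, if the degree lies between $\lambda^{-B}$ and $e^{o(B^2)}$ and the synchronization delay is at most $\lambda^B$, a simple one-hop rule achieves $\lambda^{(1/2+o(1))B^2}$, whatever the number of agents. No policy with these actions has a better exponent on any regular topology. The same rule improves two-thinning of $N$ balls into $N$ bins. On regular graphs of degree between $e^{\sqrt{\log N\log\log N}}$ and $N^{o(1)}$, the optimal maximum load is $(2+o(1))\sqrt{\log N/\log\log N}$, a factor $\sqrt2$ below the known optimum for a global second choice.

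## 1 Introduction

In large data centres and edge networks, a scheduler often has access to only a small part of the servers. Tahir, Cui and Koeppl [1] model this by a graph with one agent and one finite queue at each vertex. Actions are updated once per synchronization delay, and the goal is to minimize job drops.

Two simplifications make their control problem tractable. First, actions are *symmetrized*: an agent decides whether to offload a job, but not which neighbour receives it. Second, the decision rule at each time reads only the agent's *own queue*. Their guarantees compare such policies in a finite system and in its mean field limit. They do not say how low the drop rate can be, or how much is lost by ignoring the neighbours' queues.

We keep the symmetrized actions and study both questions for large buffers. With suitable degrees and short delays, neighbour information doubles the drop rate exponent, while on very dense graphs it leaves the exponent unchanged. Removing links can therefore improve the optimal performance.

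**Related work.** The mean field limit in [1] rests on the local convergence theory of [2]. Later work studies which neighbourhood information suffices for sparse mean field control [3], and the convergence of optimal values under local-global convergence [4]. These results do not evaluate optimal drop rates.

For load balancing on graphs, the complete graph usually serves as the ideal, and one asks how much connectivity is needed to match it [5, 6]. Goldsztajn and Ferragut [7] prove a converse, namely geometric lower bounds on queue length tails under shortest-queue routing with limited connectivity. In these models the scheduler selects the destination.

Offloading blindly above a threshold goes back to Eager, Lazowska and Zahorjan [8]. The closest work to ours is on its static analogue, *two-thinning*, where a rejected ball goes to a uniformly random bin. Feldheim and Gurel-Gurevich [9] show that the optimal maximum load for $N$ balls and bins is $(1+o(1))\sqrt{8\log N/\log\log N}$, and that a fixed threshold attains it. Our exponent $1/4$ is the queueing counterpart of their result. Our lower bounds use their staged dichotomy, in which either many balls are rejected or many loads grow.

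For two-choice allocation, structured choices can improve the leading constant [10, 11], and general graphs are treated in [12]. To the best of our knowledge, it has not been shown before that restricting the blind second choice to a graph beats the optimum of [9]. Our upper bounds use exponential drift estimates [13] and a level recursion in the spirit of [14].

**Contributions.** For regular topologies, constant subcritical load and growing buffers: (i) we find the exact drop rate exponent of own-queue policies on the scale $B^2$, in terms of degree and delay; (ii) we prove a lower bound for all symmetrized policies, and match it by a one-hop rule when the degree is $e^{o(B^2)}$ and the delay is short; and (iii) we show that full information does not improve the exponent on very dense graphs. In addition, (iv) we lower the optimal constant of two-thinning from $\sqrt8$ to $2$ by using regular graphs of intermediate degree.

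## 2 Queueing System

We consider $N$ agents on the vertices of a simple $d$-regular graph $G$. Agent $x$ has a queue of length $z_x\in\{0,\dots,B\}$, initially empty and served at exponential rate $1$. Jobs reach each agent as an independent Poisson process of rate $\lambda\in(0,1)$, and a job sent to a full queue is dropped. This is the model of [1] with a constant arrival rate in place of a modulated one.

For a vector $v$ indexed by agents, we write $\bar v_x=\frac1d\sum_{y\sim x}v_y$ for the neighbourhood average. By regularity, $\sum_x\bar v_x=\sum_xv_x$.

### 2.1 Finite Queueing System

*Symmetrized actions.* Time is divided into epochs of length $\Delta>0$, the synchronization delay. At the start of each epoch, a policy chooses $a\in[0,1]^N$. During the epoch, agent $x$ sends each of its jobs to a uniformly random neighbour with probability $a_x$, and keeps it otherwise. Jobs are forwarded at most once. Hence, within an epoch, the queues evolve independently with arrival rates
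$$\rho_x=\lambda(1-a_x+\bar a_x)\le2 .$$

*Objective.* Let $D(t)$ be the number of drops per agent in epoch $t$. For a discount factor $\gamma\in[e^{-\Delta},1)$, the drop rate is
$$\ell=\frac{1-\gamma}{\Delta}\sum_{t\ge0}\gamma^t\,\mathbb E D(t).$$
This is the cost of [1], normalized per unit of time. Our estimates are uniform in $\gamma$, so they also cover the long-run limit $\gamma\to1$.

*Policies.* A general policy may be centralized, randomized and history-dependent. In an **own-queue policy**, $a_x$ is a function of $x$, the time, the lengths of queue $x$ at the epochs so far, and a random seed that is independent of the traffic. This class contains the mean field policies of [1], whose decision rules form a deterministic sequence when the load is constant. Variants that read the realized empirical distribution count as general policies.

*Adaptive thresholds.* A nondecreasing integer-valued function $k$ defines the one-hop rule
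$$a_x=\mathbf 1\Big\{z_x\ge k\big(\max_{y\sim x}z_y\big)\Big\}.\tag{1}$$
For constant $k$, this is an own-queue policy. Our main example is
$$k(l)=\min\{K,\max\{s,\,l-s\}\},\tag{2}$$
with a small slack $s$ and a cap $K$. Agents normally offload early, but they hold on to their jobs when a neighbour is congested.

### 2.2 Locality and Scaling

We fix $\lambda$ and let $B\to\infty$. The graph, the discount factor and the delay may depend on $B$ arbitrarily, as long as $\Delta$ stays bounded. In particular, $N$ may be arbitrarily large compared with $d$.

Write $\operatorname{Log}$ for the logarithm to base $1/\lambda$. Passing to a subsequence, we assume that the following limits exist:
$$\delta=\lim\min\Big\{1,\frac{\operatorname{Log}d}{B}\Big\},\qquad \tau=\lim\min\Big\{1,\frac{\operatorname{Log}(1/\Delta)}{B}\Big\},\qquad \beta=\lim\frac{\operatorname{Log}d}{B^2}\in[0,\infty].$$
We put $\mu=\min\{\delta,\tau\}$ and $\nu=\min\{\mu,\tfrac12\}$. The exponents $W_{\rm own}$ and $W_{\rm all}$ are defined by $\inf\ell=\lambda^{WB^2}$, with the infimum taken over own-queue policies and over all policies, respectively.

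### 2.3 Optimality Guarantees

Informally, under a fixed threshold $k$, a fraction of about $\lambda^k$ of the agents offloads. A queue at the threshold needs about $B-k$ offloaded jobs to overflow, which suggests a drop rate of $\lambda^{k(B-k)}$. The useful values of $k$ are limited by the degree and the delay. No own-queue policy improves on this tradeoff.

**Theorem 2.1.** *On every sequence of regular graphs, $W_{\rm own}\to\nu(1-\nu)$. Constant thresholds attain this exponent.*

Under rule (2), the neighbours of a queue of length $j$ use a threshold close to $j$. The next step of that queue then costs a factor $\lambda^j$, and these exponents sum to $B^2/2$.

**Theorem 2.2.** *On every sequence of regular graphs,*
$$\limsup W_{\rm all}\le\delta-\delta^2/2\le1/2 .$$
*If $\beta=0$, then rules of the form (1)–(2) attain an exponent of at least $\mu-\mu^2/2$. In particular, if $\beta=0$ and $\tau\ge\delta$, then $W_{\rm all}\to\delta-\delta^2/2$.*

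Since $\mu-\mu^2/2>\nu(1-\nu)$ for $\mu>0$, own-queue policies have a strictly suboptimal exponent whenever $\beta=0$ and $\delta,\tau>0$.

Raising thresholds around long queues is affordable only if few agents are adjacent to one. This fails on dense graphs.

**Theorem 2.3.** *If $\beta>\nu(1-\nu)$, then $W_{\rm all}\to\nu(1-\nu)$. For $\delta=\tau=1$, the critical value $1/4$ is sharp: if $\beta<1/4$, then $\liminf W_{\rm all}>1/4$.*

Taking $\delta=\tau=1$ in the three theorems gives the following comparison.

**Corollary 2.4.** *Let $\Delta\le\lambda^B$. As $B\to\infty$, the optimal drop rates are:*

| Topology | Own-queue policies | All policies |
|---|---|---|
| Any $d$-regular graph with $\lambda^{-B}\le d\le e^{o(B^2)}$ | $\lambda^{(1/4+o(1))B^2}$ | $\lambda^{(1/2+o(1))B^2}$ |
| Complete graph with $N\ge\lambda^{-B^2}$ | $\lambda^{(1/4+o(1))B^2}$ | $\lambda^{(1/4+o(1))B^2}$ |

Note that the degree $\lambda^{-B}$ does not grow with $N$. It is of the order of the inverse drop rate without load balancing. For a fixed degree or a fixed delay, as in the experiments of [1], our exponents vanish and do not rank policies. The proofs are given in Appendices A and B.

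## 3 Balls into Bins

The benefit of locality is not specific to queues. Suppose that $N$ balls are offered one by one to independent, uniformly random vertices of $G$. A strategy that sees the entire past either accepts the offer or sends the ball to a uniformly random neighbour of that vertex. Let $b=\sqrt{\log N/\log\log N}$.

**Theorem 3.1.** *Let $G$ be $d$-regular with $\sqrt{\log N\log\log N}\le\log d=o(\log N)$. With probability tending to one, any given strategy has maximum load at least $(2-o(1))b$, and a rule of the form (1)–(2) has maximum load at most $(2+o(1))b$.*

When rejected balls go to a uniformly random bin of the whole system, no strategy does better than $(\sqrt8-o(1))b$ [9]. The proof of Theorem 3.1 is given in Appendix C.

## 4 Conclusion

We have determined how far own-queue load balancing can be improved on regular topologies without changing its actions, in the large-buffer limit at constant subcritical load. The best drop rate over all degrees and delays can be squared, up to a factor $e^{o(B^2)}$, and no more. This gain requires both information about other queues and a topology that is not too dense.

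The exact value of $W_{\rm all}$ remains open on sparse graphs with $0<\tau<\delta$, and for $0<\beta\le\nu(1-\nu)$. Future work could also consider irregular graphs, modulated arrivals and small buffers.

## A Proofs of the Upper Bounds on the Drop Rate

In Appendices A and B, $B$ is large. The positive constants $c,C$ may change from line to line and depend only on quantities held fixed as $B\to\infty$.

If $\mu=0$, the claimed upper bounds follow from $\ell\le\lambda$. Assume therefore that $\mu>0$, so that $\Delta\to0$. All upper bounds then follow from one statement.

**Proposition A.1.** *Fix $\varepsilon,c_0>0$. Let $k$ be nondecreasing with $\varepsilon B\le k(0)\le k(B)\le(\mu-\varepsilon)B$, and put $w_j=\sum_{k(0)\le i<j}k(i)$. Suppose that*
$$w_l-w_{k(l)}\ge\operatorname{Log}d+c_0B^2\quad\text{for all }l\le B\text{ with }k(l)>k(0).\tag{3}$$
*Then rule (1) has $\ell\le\lambda^{w_{B+1}-o(B^2)}$.*

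Let $z$ have the law $(1-\gamma)\sum_t\gamma^t\mathcal L(z(t))$, where $z(t)$ is the state at the start of epoch $t$. Let $z'$ be the state one epoch after $z$. For every function $\psi$ that is minimal at the empty state,
$$\mathbb E\psi(z)=(1-\gamma)\psi(0)+\gamma\,\mathbb E\psi(z')\le\mathbb E\psi(z').\tag{4}$$
Fix $\theta\in(1,1/\lambda)$ and $\sigma\in(0,1)$ such that $\lambda':=\lambda/(1-\sigma)<1/\theta$. Note that $\theta^{k(B)}/d\to0$.

**Lemma A.2.** *Let $m\le k(B)$ and $u(j)=\theta^{\min\{j,m\}}$. Let $\omega$ be a probability vector with entries at most $1/d$, and put*
$$Y=\sum_v\omega_vu(z_v),\qquad\mathcal E=\Big\{\sum_v\omega_v\rho_vu(z_v)>\lambda'Y\Big\}.$$
*Then $\mathbb P(Y\ge R)\le e^{CB}\big(e^{-R/\theta}+\mathbb P(\mathcal E)\big)$ for all $R\ge B$.*

*Proof.* Let $\Phi(j)=\sum_{i<j}u(i)$ and $V=\sum_v\omega_v\Phi(z_v)$, and define $V'$ likewise from $z'$. Then $V\le BY$ and $Y\le1+\theta V$.

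Given $z$, the increments $\xi_v=\Phi(z'_v)-\Phi(z_v)$ are independent. The number $n_v$ of arrivals and potential services at $v$ in the epoch is Poisson with mean at most $3\Delta$, and
$$|\xi_v|\le n_v\min\{\theta^m,\theta^{n_v}u(z_v)\}.$$
Separating the cases $n_v=1$ and $n_v\ge2$ gives
$$\mathbb E[\xi_v\mid z]\le\Delta\big(\rho_vu(z_v)-u(z_v)/\theta+1\big)+C\Delta^2u(z_v).$$
Since $\omega_v\theta^m\le\theta^m/d\le1$, we also have
$$\mathbb E\big[(\omega_v\xi_v)^2e^{\omega_v|\xi_v|}\mid z\big]\le C\Delta(\theta^m/d)\,\omega_vu(z_v).$$
Using $e^t\le1+t+t^2e^{|t|}$, we obtain
$$\Gamma:=\log\mathbb E[e^{V'-V}\mid z]\le\Delta\Big(1+\sum_v\omega_v\rho_vu(z_v)-\big(\theta^{-1}-o(1)\big)Y\Big).$$
Thus $\Gamma\le3\Delta\theta^B$ always, and $\Gamma\le\Delta(1-cY)$ outside $\mathcal E$.

Let $r=(R-1)/\theta-1$ and $\varphi(v)=\log(1+e^{v-r})$. This function is increasing, with $\varphi'(v)\le\min\{1,e^{v-r}\}$ everywhere and $\varphi'\ge1/2$ on $[r,\infty)$. It is concave in $e^v$, so Jensen's inequality gives $\mathbb E[\varphi(V')\mid z]\le\varphi(V+\Gamma)$. The conditional drift of $\varphi(V)$ is therefore at most:

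- $3\Delta\theta^B$ on $\mathcal E$;
- $\Delta e^{2B/c+1-r}$ outside $\mathcal E$ if $cY<2$, since then $V\le2B/c$;
- $-\frac\Delta2\mathbf 1\{Y\ge R\}$ outside $\mathcal E$ if $cY\ge2$, since $Y\ge R$ implies $V\ge r+1$.

By (4), the mean drift is nonnegative. As $R\ge B\ge2/c$, the claim follows. ∎

**Lemma A.3.** *Under the assumptions of Proposition A.1, every agent $x$ satisfies*
$$\mathbb P\big(\bar a_x>B^5\theta^{-k(z_x)}\big)\le e^{-B^3}.$$

*Proof.* Let $Q$ be the transition matrix of the simple random walk on $G$. For a vertex $y$, apply Lemma A.2 with $m=k(0)$ and
$$\omega=\sum_{n\ge1}\sigma(1-\sigma)^{n-1}Q^n(y,\cdot).$$
The entries of $\omega$ are at most $1/d$, and $\bar\omega\le\omega/(1-\sigma)$. Write $u_v=u(z_v)$. If $a_v=1$, then $u_v$ takes its maximal value $\theta^m$. Hence
$$\sum_v\omega_v\rho_vu_v=\lambda\sum_v\Big[(1-a_v)\omega_vu_v+a_v\overline{(\omega u)}_v\Big]\le\lambda'Y,$$
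so $\mathcal E$ is empty. Moreover, $Y\ge\sigma\theta^{k(0)}\bar a_y$. Taking $R=\sigma B^5$ proves the lemma for constant $k$. Taking $R=\sigma^2\theta^{k(0)}$ shows in general that $\mathbb P(\bar a_y\ge\sigma)\le\exp(-e^{cB})$.

If $k$ is not constant, then (3) forces $\log d=O(B^2)$. Apply Lemma A.2 again, with $m=k(B)$ and $\omega$ uniform on the neighbours of $x$. Since $\lambda(1+\sigma)\le\lambda'$, the event $\mathcal E$ requires $\bar a_y\ge\sigma$ for some $y\sim x$. Thus $\mathbb P(\mathcal E)\le d\exp(-e^{cB})$.

By (1), a neighbour $y$ of $x$ offloads only if $z_y\ge k(z_x)$. Therefore $\bar a_x\le\theta^{-k(z_x)}Y$, and taking $R=B^5$ finishes the proof. ∎

*Proof of Proposition A.1.* For $j\le B$, define
$$p_j=\frac1N\sum_x\mathbb P(z_x=j),\qquad f_j=\frac1N\sum_x\mathbb E[\rho_x\mathbf 1\{z_x=j\}],$$
and put $p_{B+1}=\ell$. We first show that
$$p_{j+1}\le2\sum_{i\le j}f_i(2\Delta)^{j-i},\qquad0\le j\le B.\tag{5}$$
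For $j<B$, apply (4) to the fraction of queues longer than $j$. A queue of length $i\le j$ passes level $j$ with probability at most $(\rho_x\Delta)^{j+1-i}$. A queue of length $j+1$ moves to $j$ with probability at least $\Delta e^{-3\Delta}\ge\Delta/2$. This gives (5).

For $j=B$, note that $n$ arrivals at a queue of length $i$ cause at most $(n-B+i)_+\le\binom n{B+1-i}$ drops. The mean of this bound is at most $(\rho_x\Delta)^{B+1-i}$, which again gives (5).

Next, a queue of length $i$ keeps its own jobs only if some neighbour has a length $l$ with $k(l)>i$. Together with Lemma A.3, this yields
$$f_i\le B^5\theta^{-k(i)}p_i+e^{-B^3}+d\sum_{l\le B:\,k(l)>i}p_l .\tag{6}$$
Choose $1<\vartheta<\theta<1/\lambda$ and put $g_j=\vartheta^{-w_j}$. If $\vartheta$ is close enough to $1/\lambda$, then (3) gives $dg_l\le e^{-cB^2}g_{k(l)}$ whenever $k(l)>k(0)$. Let $R=\max_{j\le B+1}p_j/g_j$.

For $i\ge k(0)$, we have $g_{i+1}=\vartheta^{-k(i)}g_i$, and every $l$ in the sum in (6) satisfies $k(l)>k(0)$ and $g_{k(l)}\le g_{i+1}$. Since $k(i)\ge\varepsilon B$, it follows that
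$$f_i\le(2+e^{-cB}R)\,g_{i+1}.$$
This also holds for $i<k(0)$, where $f_i\le2$ and $g_{i+1}=1$.

Because $k(B)\le(\tau-\varepsilon)B$, we have $2\Delta\le\vartheta^{-k(B)}$, and hence $g_{i+1}(2\Delta)^{j-i}\le g_{j+1}$. Inserting this into (5), and using $p_0\le g_0$, gives
$$R\le2(B+1)(2+e^{-cB}R).$$
Thus $\ell\le8(B+1)\vartheta^{-w_{B+1}}$. Letting $\vartheta\uparrow1/\lambda$ proves the proposition. ∎

*Proof of the upper bounds in Theorems 2.1–2.3.* We apply Proposition A.1 three times, with small $\varepsilon>0$.

(a) For the constant threshold $k=\lfloor(\nu-\varepsilon)B\rfloor$, condition (3) is empty and $w_{B+1}=k(B+1-k)$. Letting $\varepsilon\to0$ slowly gives the exponent $\nu(1-\nu)$.

(b) If $\beta=0$, use (2) with $s=\lceil\varepsilon B\rceil$ and $K=\lfloor(\mu-\varepsilon)B\rfloor$. If $k(l)>s$, then $l\ge k(l)+s$. Hence $w_l-w_{k(l)}\ge s^2$, and (3) holds. Since $k(i)\ge\min\{i,\mu B\}-\varepsilon B-1$,
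$$w_{B+1}\ge(\mu-\mu^2/2-2\varepsilon-o(1))B^2 .$$
Again let $\varepsilon\to0$ slowly.

(c) If $\mu=1$ and $\beta<1/4$, fix $\varepsilon<1/4-\beta$. Let $k(l)=\lfloor B/2\rfloor$ for $l<(1-\varepsilon)B$, and $k(l)=\lfloor(\frac12+\varepsilon)B\rfloor$ otherwise. The left side of (3) is at least $(\frac14-\varepsilon)B^2-O(B)$, so (3) holds. Here $w_{B+1}=(\frac14+\varepsilon^2)B^2+O(B)$. ∎

## B Proofs of the Lower Bounds on the Drop Rate

We bound the expected drops in any block of time of length $O(B)$, whatever the state at its start. For this purpose we may assume $\Delta\le1$. Otherwise, split each epoch into $\lceil\Delta\rceil$ equal parts with unchanged actions, which preserves $\tau$ and the own-queue property.

### B.1 One Window

Fix integers $0\le j\le B$, $1\le k\le B+1$ and $1\le m\le B+1-j$. Consider a window $[0,T]$ that starts at an epoch, where $T$ is a multiple of $\Delta$ with $3\le T-k/(1-\lambda)\le4$.

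We generate the window from independent unit-rate Poisson processes $S_x,A_x,I_x$, independent of the past and the seed. By time $t$, queue $x$ has had

- $S_x(t)$ potential services,
- $A_x\big(\lambda\int_0^t(1-a_x)\big)$ jobs kept by its own agent, and
- $I_x\big(\lambda\int_0^t\bar a_x\big)$ jobs offloaded by neighbours.

The sender $y$ of an offloaded job is drawn separately, with probability proportional to $a_y$. By memorylessness, this construction has the correct law. Write $\Lambda_x=\lambda\int_0^T\bar a_x$.

Let $F$ be the set of $y$ with $A_y(\lambda(T-3))-S_y(T)\ge k$, and let $q=\mathbb P(y\in F)$. Put $i=\lceil\lambda k/(1-\lambda)\rceil$. Requiring the two counts to equal $i+k$ and $i$ gives
$$q\ge e^{3\lambda-3}\lambda^k\,\mathbb P(\mathrm{Poi}(T-3)=i+k)\,\mathbb P(\mathrm{Poi}(\lambda T)=i)\ge c\lambda^k/B .$$
The last step is Stirling's formula, as both Poisson laws are evaluated within distance $4$ of their means. Define
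$$\kappa=\max\{q/2,1/d\},\qquad\kappa'=\lambda\kappa/16,\qquad\eta=\mathbb P(\mathrm{Poi}(\kappa')\ge m).$$
Then $\kappa\ge e^{-CB}$ and
$$\eta\ge e^{-1}(\kappa')^m/m!\ge\lambda^{m\min\{k,\delta B\}+o(B^2)}.\tag{7}$$

Let $H$ be the set of agents $y$ that have $\int_0^Ta_y\le1/4$ and whose queue either drops a job in the window or has length at least $k$ throughout $[T-2,T]$. We use four averages:

- $h=\mathbb E|H|/N$;
- $L$, the expected number of drops per queue in the window;
- $P_j$, the expected fraction of queues of length at least $j$ at time $0$;
- $P_k'$, the same at time $T$ for length $k$, so that $P'_{B+1}=0$.

**Lemma B.1.** *Every policy satisfies the following.*

*(i) We have $h\le P_k'+L$. If $k\le B$, then also $h\Delta^{B-k}\le e^{CB\log B}L$.*

*(ii) If $m=k-j$, then $\eta P_j\le e^{CB}(P_k'+L)$.*

*(iii) If $m=B+1-j$, then $P_j\le e^{CB}\big(h+L/\eta+(\eta d)^{-1/2}\big)$. For own-queue policies, the last term can be omitted.*

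*Proof.* (i) The first claim follows from the definition of $H$. For the second, let $y\in H$ drop nothing. At least $1/\Delta$ epochs lie in $[T-2,T]$, and at most $1/(2\Delta)$ of them have $a_y>1/2$. So at least $1/(2\Delta)$ epochs start with $z_y\ge k$ and $a_y\le1/2$.

Whenever an epoch starts in this way, its conditional probability of a drop at $y$ is at least $e^{-2}(\lambda\Delta/2)^{B-k+1}/(B+1)!$. Summing over agents and epochs gives $L\ge(h-L)\Delta^{B-k}e^{-CB\log B}$, which proves (i).

For the remaining parts, define
$$X=\{x:z_x(0)\ge j,\ S_x(T)=0,\ \overline{(\mathbf 1_F)}_x\ge\kappa\},$$
$$U=\{x:I_x(\kappa')\ge m\},\qquad Z=\{x:\overline{(\mathbf 1_H)}_x>\kappa/2\}.$$
The variable $\overline{(\mathbf 1_F)}_x\in[0,1]$ has mean $q$, so it is at least $q/2$ with probability at least $q/2$. Being a multiple of $1/d$, it is then at least $\kappa$. The three conditions defining $X$ are independent. With double counting for $Z$, we get
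$$\mathbb E|X|\ge Ne^{-CB}P_j,\qquad\mathbb E|Z|\le2Nh/\kappa .\tag{8}$$
The set $U$ is independent of $X$ and contains each vertex independently with probability $\eta$.

Suppose that $y\in F$ and $\int_0^Ta_y\le1/4$. By time $T-2$, agent $y$ has then kept at least $A_y(\lambda(T-3))\ge S_y(T)+k$ jobs, so $y\in H$. Thus every $y\in F\setminus H$ has $\int_0^Ta_y>1/4$, and
$$\Lambda_x\ge\lambda\kappa/8=2\kappa'\quad\text{for all }x\in X\setminus Z.\tag{9}$$
Moreover, a queue $x\in X\cap U$ with $\Lambda_x\ge\kappa'$ receives at least $m$ jobs and serves none. It therefore drops a job or ends with length at least $j+m$.

(ii) Counting the vertices of $(X\cap U)\setminus Z$ gives $\eta\,\mathbb E|X|\le N(P_k'+L)+\mathbb E|Z|$. Now use (8) and (i).

(iii) Here $j+m>B$, so every $x\in X\cap U$ with $\Lambda_x\ge\kappa'$ drops a job. We show that the policy cannot protect the vertices of $U$ selectively.

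*General policies.* Let $\chi(t)=\min\{1,(t/\kappa'-1)_+\}$. Whatever the policy does, $\Lambda=\bar o$ for some vector $o\in[0,T]^N$. By (9),
$$NL\ge\mathbb E\sum_{x\in X\cap U}\chi(\Lambda_x)\ge\eta\,\mathbb E|X\setminus Z|-\mathbb E\sup_{o\in[0,T]^N}\sum_{x\in X}\big(\eta-\mathbf 1_U(x)\big)\chi(\bar o_x).$$
Let $\xi_x$ be independent uniform signs. The contraction principle [15, Theorem 4.12 and its proof] states that, for an $M$-Lipschitz function $\chi$ with $\chi(0)=0$ and any bounded set of vectors $t$,
$$\mathbb E\sup_t\sum_x\xi_x\chi(t_x)\le M\,\mathbb E\sup_t\sum_x\xi_xt_x .$$
We symmetrize conditionally on $X$ and then apply this principle conditionally on $X$ and $U$. The expected supremum above is at most
$$2\,\mathbb E\sup_o\sum_{x\in X\cap U}\xi_x\chi(\bar o_x)\le\frac{2T}{\kappa'}\sum_y\mathbb E\Big|\frac1d\sum_{x\sim y}\xi_x\mathbf 1_{X\cap U}(x)\Big|\le\frac{2TN}{\kappa'}\sqrt{\frac\eta d}.$$
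Dividing by $\eta N$ and using (8) proves the claim.

*Own-queue policies.* Fix $x$ and modify the construction as follows. Generate the jobs offloaded by $x$ by thinning a separate Poisson process $O$ of rate $\lambda$, with uniform destinations, and remove $a_x$ from the arguments of the processes $I_y$. The law of the system is unchanged. Hence so are $\mathbb P(x\in X)$ and $\mathbb P(x\in Z)$, and (9) still holds.

On $\{O(T)=0\}$, the other queues receive nothing from $x$, and their agents do not observe it. Their actions therefore do not depend on $I_x$. Consequently, the event $\{x\in X,\ O(T)=0,\ \Lambda_x\ge\kappa'\}$ is independent of $I_x$. By (9),
$$\mathbb P(x\text{ drops a job})\ge\eta\big(e^{-T}\mathbb P(x\in X)-\mathbb P(x\in Z)\big).$$
Summing over $x$ and using (8) finishes the proof. ∎

### B.2 Consecutive Windows

Fix a large integer $n$ and put $k_r=\lceil r(B+1)/n\rceil$ for $0\le r\le n$. Starting at any epoch, consider $n$ consecutive windows, with $j=k_{r-1}$ and $k=k_r$ in window $r$. Let $L_r,h_r,\eta_r$ denote the quantities of window $r$, and let $L^*=\sum_rL_r$. Let $P^{(r)}$ be the expected fraction of queues of length at least $k_r$ after window $r$. Then $P^{(0)}=1$ and $P^{(n)}=0$.

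The windows fit into $M$ epochs of the original system, with $M\Delta=O(B)$. Suppose that $L^*\ge L_0$ for every starting epoch. Summing over disjoint blocks of $M$ epochs gives
$$\ell\ge\frac{(1-\gamma)\gamma^M}{\Delta(1-\gamma^M)}L_0\ge\frac{e^{-M\Delta}}{M\Delta}L_0\ge e^{-CB}L_0.\tag{10}$$

*Proof of the lower bound in Theorem 2.2.* Take $m=k_r-k_{r-1}$ in window $r$. Lemma B.1(ii) gives
$$P^{(r)}+\sum_{i\le r}L_i\ge e^{-CB}\eta_r\Big(P^{(r-1)}+\sum_{i<r}L_i\Big).$$
Iterating and using (7),
$$L^*\ge e^{-CnB}\prod_r\eta_r\ge\lambda^{\left(\frac1n\sum_{r=1}^n\min\{r/n,\delta\}+o(1)\right)B^2}.$$
As $n\to\infty$, the Riemann sum tends to $\delta-\delta^2/2$. The claim follows from (10). ∎

*Proof of the lower bounds in Theorems 2.1 and 2.3.* Put $W=\nu(1-\nu)$. Assume that the policy is an own-queue policy, or that $\beta>W+2/n$. Take $m=B+1-k_{r-1}$ in window $r$. Suppose for a contradiction that $L^*<\lambda^{(W+3/n)B^2}$.

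If $\tau\ge\min\{\delta,\frac12\}$, let $r^*=n$. Otherwise $\nu=\tau$, and we let $r^*=\lfloor\tau n\rfloor+1<n$. In both cases, each $r\le r^*$ satisfies
$$(1-u)\min\{u,\delta\}\le W\quad\text{for }u=(r-1)/n .$$
By (7), $\eta_r\ge\lambda^{(W+2/n)B^2}$ for these $r$. Hence $L_r/\eta_r\le e^{-cB^2}$. If $\beta>W+2/n$, then also $(\eta_rd)^{-1/2}\le e^{-cB^2}$. Parts (iii) and (i) of Lemma B.1 now give
$$h_r\ge e^{-CB}P^{(r-1)}-e^{-cB^2},\qquad P^{(r)}\ge h_r-L_r .$$
Since $n$ is fixed, induction yields $h_{r^*}\ge e^{-O(B)}$.

If $r^*=n$, then $L_n\ge h_n$, a contradiction. Otherwise $\tau B\le k_{r^*}\le B$ and $\Delta=\lambda^{(\tau+o(1))B}$. Lemma B.1(i) then gives
$$L_{r^*}\ge e^{-O(B\log B)}\Delta^{B-k_{r^*}}\ge\lambda^{(W+o(1))B^2},$$
again a contradiction. Thus $L^*\ge\lambda^{(W+3/n)B^2}$ for all large $B$, uniformly in the policy and the starting epoch. Apply (10) and let $n\to\infty$. ∎

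## C Proof of Theorem 3.1

We have $N=b^{(2+o(1))b^2}$, and the assumptions give $b^{2b}\le d\le b^{o(b^2)}$. Let balls be offered to each bin at rate $1$ in continuous time. With high probability, the $N$-th ball arrives between times $1/2$ and $2$.

Let $a_x$ be the probability that the strategy would reject a ball offered to $x$ now. It is constant between arrivals, so the construction of Section B.1 applies with $\lambda=1$, no services and no buffer limit. Fix a small $\varepsilon>0$.

*Upper bound.* Use (1)–(2) with $s=\lceil\varepsilon b\rceil$ and $K=\lfloor(2-\varepsilon)b\rfloor$, and let $B=\lceil(2+10\varepsilon)b\rceil$. The loads at time $2$ are dominated by the independent variables $A_x(2)+I_x(2)\sim\mathrm{Poi}(4)$.

For $s\le i\le K$, we have $\mathbb P(\mathrm{Poi}(4)\ge i)\le\frac12b^{-(1-\varepsilon)i}$ and $db^{-i}\ge b^{\varepsilon b}$. By the Chernoff bound, except with probability $e^{-b^3}$, at most a fraction $b^{-(1-\varepsilon)i}$ of the neighbours of a given bin reach load $i$ by time $2$.

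Let $P_j$ be the expected fraction of bins with load at least $j$ at time $2$. A bin of load $j\ge s$ accepts an offer only if $j<K$ and some neighbour has load at least $j+1+s$. Integrating the rate of transitions from $j$ to $j+1$ over $[0,2]$ gives, for $s\le j<B$,
$$P_{j+1}\le2b^{-(1-\varepsilon)k(j)}P_j+2e^{-b^3}+2dP_{j+1+s}\mathbf 1\{j<K\}.$$
Put $w_j=\sum_{s\le i<j}k(i)$, $g_j=b^{-(1-2\varepsilon)w_j}$ and $R=\max_{j\le B}P_j/g_j$. For $j<K$, we have $j+1+s\le B$ and
$$dg_{j+1+s}\le db^{-(1-2\varepsilon)s^2}g_{j+1}=o(g_{j+1}).$$
Since $P_j\le1=g_j$ for $j\le s$, the recursion yields $R\le1+o(R)$. Hence $P_B\le2g_B$. Finally,
$$w_B\ge K(K-1)/2+K(B-K-s)\ge(2+10\varepsilon)b^2 .$$
As $(1-2\varepsilon)(2+10\varepsilon)>2$, we get $NP_B\to0$. So the maximum load is below $B$ with high probability.

*Lower bound.* Divide $[0,1/2]$ into $n$ windows of length $T=1/(2n)$, with $n$ fixed, and put $k_r=\lfloor(2-\varepsilon)br/n\rfloor$. Let $H_r$ be the set of bins with load at least $k_r$ after window $r$, so that $|H_0|=N$.

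In window $r$, let $F=\{y:A_y(T/2)\ge k_r\}$. Each bin belongs to $F$ independently, with probability $q_r=b^{-(1+o(1))k_r}$. Since $dq_r\ge b^{\varepsilon b/2}\gg\log N$, with high probability $\overline{(\mathbf 1_F)}_x\ge q_r/2$ for all $x$.

Every $y\in F\setminus H_r$ has $\int_0^Ta_y>T/2$. By double counting, all but at most $4|H_r|/q_r$ bins therefore satisfy $\Lambda_x\ge Tq_r/8$. Any such bin in $H_{r-1}$ enters $H_r$ if $I_x(Tq_r/8)\ge k_r-k_{r-1}$. Given the past, these last events are independent, each with probability
$$\eta_r=b^{-(1+o(1))k_r(k_r-k_{r-1})}.$$
Hence, as long as $\eta_r|H_{r-1}|\to\infty$, we have with high probability
$$|H_r|\ge q_r\eta_r|H_{r-1}|/10 .$$
The product of these factors is
$$\prod_{r=1}^n\frac{q_r\eta_r}{10}=b^{-\left((2-\varepsilon)^2\frac{n+1}{2n}+o(1)\right)b^2},$$
which is at least $N^{-1+c}$ for some $c>0$ when $n$ is large. The induction thus continues to $r=n$, and $H_n$ is nonempty with high probability. Letting $\varepsilon\to0$ slowly in both bounds proves the theorem. ∎
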